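# Chains and Forks Decide Generic Convergence of Single-Coordinate Block BFGS on Overlapping GroupLASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and O'Neill analyze Block BFGS under a smoothness hypothesis that excludes every non-optimal kink below the starting level. We determine how far this hypothesis can be removed for overlapping GroupLASSO with a smooth strongly convex loss, single-variable blocks, and iterates at points of differentiability. Under i.i.d. sampling the answer depends on two patterns of three groups, which we call chains and forks. If neither occurs, then for almost all data every Armijo–Wolfe line search gives almost sure convergence to the minimizer. If either occurs, the $\ell_1$ term is present, and the Armijo parameter is at most $1/10$, then the guarantee fails. For suitable group weights and an open set of data, some Armijo–Wolfe line search converges to a non-minimizer with probability arbitrarily close to one. We also give two-variable problems on which i.i.d. sampling succeeds with every line search, while random-permutation sweeps fail surely with some line search.

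## 1 Background

Quasi-Newton methods often work well on non-smooth problems [2]. Yao and O'Neill [1] propose a block coordinate version, Block BFGS, for overlapping GroupLASSO. Following Guo and Lewis [3], they obtain convergence by replacing the objective $F$ with smooth surrogates. Their GroupLASSO result [1, Corollary E.3] rests on their Assumption E.3, which forces $F$ to be $C^2$ wherever $\min F<F(x)<F(x^0)$. Without that assumption, their Corollary E.1 leaves open that the iterates approach a non-optimal kink.

Such kinks appear in the smallest examples. Consider

$$F(x)=\tfrac12\|x-b\|^2+\|x\|_1+\|x\|_2,\qquad b=(7/4,\,7/4).\tag{1.1}$$

The origin minimizes $F$ along both axes, but $F$ decreases along $(1,1)$. We ask when a run that does not start at such a point can converge to it.

### GroupLASSO Problems

The classical theory of block coordinate descent assumes a block-separable penalty [6]. Wu and Lange [7] apply coordinate descent to disjoint groups, and observe that one nonzero variable helps the rest of its group to leave zero. Other methods avoid stalling at zero by minimizing over whole groups [9] or by adding a separate descent step [8].

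For full BFGS, Xie [4] proves local convergence for group-norm penalties and constructs a polyhedral function on which the method fails. Asl and Overton [5] show that the gradient method with Armijo–Wolfe steps can stall at a kink. On classes of smooth quadratics, random permutations match or beat independent sampling [10, 11].

These results do not say which overlaps a coordinate method can tolerate. We give a necessary and sufficient condition, in the worst case over line searches. The use of subsolutions to compare coordinate iterates appears, for example, in [12], and we borrow that idea in Lemma D.3.

## 2 Block Coordinate Descent BFGS

### 2.1 Problem Definition

Let $\mathcal G$ be a family of distinct subsets of $\{1,\dots,p\}$, each with at least two elements. We minimize

$$F(x)=f(x)-\langle v,x\rangle+\lambda\|x\|_1+\sum_{G\in\mathcal G}w_G\|x_G\|,\tag{2.1}$$

where $f$ is $C^1$ and strongly convex, $\lambda\ge0$, and $w_G>0$. The vector $v$ is the data.

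Least squares corresponds to $f(x)=\frac12\|Ax\|^2$ and $v=A^\top b$, with $A$ of full column rank. Null sets and nonempty open sets of $v$ then pull back to null sets and nonempty open sets of $b$.

### 2.2 Algorithm Description

Each block is a single variable. Fix $0<c_1<c_2<1$. At iteration $k$ an index $i=i_k$ is drawn, and we put $g=\partial_iF(x^k)$. If $g=0$, the point does not move. Otherwise $x^{k+1}=x^k+se_i$, where $gs<0$ and

$$F(x^{k+1})\le F(x^k)+c_1gs,\qquad \partial_iF(x^{k+1})\,s\ge c_2\,gs.\tag{2.2}$$

As in [2, 3], $F$ is required to be differentiable at every iterate, including $x^0$. We call such steps *admissible*. They always exist, since (2.2) holds on an interval and the line contains at most one kink.

This is Block BFGS with the composite Wolfe rule [1, (2.18)]. The block Hessian is a positive number and is absorbed in the stepsize, so our results hold whether it is updated from $f$ or from $F$.

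A *line search* is any rule that selects an admissible step from $i_k$ and the past. Under *i.i.d. sampling*, $i_k$ is uniform and independent of the past. The analysis in [1] assumes i.i.d. sampling, while Algorithm 1 there uses *sweeps*, each of which visits every block once in random order.

### 2.3 Chains and Forks

Three groups $G,H,K$ form

- a **chain** if $G\cap H$, $(H\cap K)\setminus G$ and $K\setminus(G\cup H)$ are all nonempty;
- a **fork** if $(G\cap H)\setminus K$ and $(K\cap H)\setminus G$ each contain at least two variables.

For example, $\{1,2\},\{2,3\},\{3,4\}$ form a chain, and $\{1,2\},\{1,2,3,4\},\{3,4\}$ form a fork.

The *components* of $\mathcal G$ are those of its intersection graph. Let a component have union $V$. It is a *sunflower* if it is a single group, or if all pairwise intersections equal one nonempty set. It is *almost complete* if any two of its groups cover $V$ and at most one group omits more than one variable of $V$.

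**Proposition 2.1.** *A family has no chain and no fork if and only if each component is a sunflower or is almost complete.*

In particular, disjoint groups have neither pattern. A graph of edge groups has neither exactly when its components are stars and triangles.

## 3 Global Convergence Analysis

**Theorem 3.1** (No chain and no fork). *Suppose that $\mathcal G$ has no chain and no fork. Fix $f$, $\lambda\ge0$ and the weights. For Lebesgue-almost every $v$, the following holds for all $0<c_1<c_2<1$, every line search, and every starting point at which $F$ is differentiable. Under i.i.d. sampling, the iterates converge almost surely to the minimizer of $F$.*

**Theorem 3.2** (A chain or a fork). *Fix $f$, $\lambda>0$ and $0<c_1<c_2<1$. Suppose that $\mathcal G$ has a chain and $c_1<1/2$, or has a fork and $c_1\le1/10$. Then there are weights and a nonempty open set of $v$ for which the origin is not a minimizer and the following holds. For every $\varepsilon>0$ there are a line search and a nonempty open set of starting points from which, under i.i.d. sampling,*

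$$\mathbb P(x^k\to0)\ge1-\varepsilon .$$

*For a chain $G,H,K$, all weights can be taken equal to one if two variables lie only in $G$, one lies exactly in $G$ and $H$, and one lies exactly in $H$ and $K$.*

The last statement covers the penalty in [1, Section 5]: consecutive windows that overlap by a quarter, with unit weights. We need only that the windows have at least four variables.

**Corollary 3.3** (Classification). *Fix $f$, $\lambda>0$ and $0<c_1<c_2<1$ with $c_1\le1/10$. The following are equivalent.*

1. *For all weights and almost every $v$, every run with i.i.d. sampling converges almost surely to the minimizer.*
2. *$\mathcal G$ has no chain and no fork.*

The sampling assumption in Theorem 3.1 is essential.

**Theorem 3.4** (Sweeps). *Let $p=2$, $\mathcal G=\{\{1,2\}\}$, $w_{\{1,2\}}=1$, $0<c_1<c_2<1$ and $\lambda>3(1-c_2)/(8c_2)$. For every $v$ near $\nabla f(0)+(\lambda+\frac34)(1,1)$, the origin is not a minimizer. Nevertheless, there are a line search and a nonempty open set of starting points from which $x^k\to0$ for every sequence of sweeps.*

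For $c_2=0.3$, the value used in [1], this applies to (1.1) and to all nearby $b$. For almost all of those problems, Theorem 3.1 shows that i.i.d. sampling succeeds with every line search.

The proofs compare the sizes of the groups near a non-optimal kink. Variables that ought to be nonzero pull one another away from zero, but an overshooting step can send them back. Without chains and forks, there is always a fixed positive chance that they reach a common scale, and they can then escape for good. A chain or a fork lets the line search keep them at separate scales indefinitely.

## 4 Conclusion

For single-variable blocks, i.i.d. sampling and generic data, the smoothness hypothesis of [1] can be replaced by a finite condition on the groups. In the parameter range of Corollary 3.3, no weaker condition on the groups suffices.

### 4.1 Limitations

The failing line searches satisfy (2.2) but are designed for the problem. We do not claim that a standard bisection search fails. Theorem 3.1 gives no rate and needs strong convexity. It also needs differentiable iterates, since no coordinate move leaves the origin in (1.1).

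### 4.2 Outlook

It remains open whether forks cause failure when $c_1>1/10$, and whether bisection succeeds generically for every group family.

## References

[1] Y. Yao and M. O'Neill. (2025). Block Coordinate Descent BFGS Method on Convex Non-smooth Problems. Manuscript.

[2] A. S. Lewis and M. L. Overton. (2013). Nonsmooth optimization via quasi-Newton methods. *Mathematical Programming*, 141.

[3] J. Guo and A. S. Lewis. (2018). Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM Journal on Optimization*, 28.

[4] Y. Xie. (2026). BFGS on Convex Nonsmooth Functions: Convergence and Failure. arXiv:2611.39599.

[5] A. Asl and M. L. Overton. (2020). Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optimization Methods and Software*, 35.

[6] P. Tseng. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109.

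[7] T. T. Wu and K. Lange. (2008). Coordinate descent algorithms for lasso penalized regression. *Annals of Applied Statistics*, 2.

[8] M. Vincent and N. R. Hansen. (2012). Sparse group lasso and high dimensional multinomial classification. arXiv:1205.1245.

[9] R. Foygel and M. Drton. (2010). Exact block-wise optimization in group lasso and sparse group lasso for linear regression. arXiv:1010.3320.

[10] C.-P. Lee and S. J. Wright. (2016). Random permutations fix a worst case for cyclic coordinate descent. arXiv:1607.08320.

[11] D. Kim, J. Lee, and C. Yun. (2025). Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. arXiv:2505.23152.

[12] A. Saha and A. Tewari. (2013). On the nonasymptotic convergence of cyclic coordinate descent methods. *SIAM Journal on Optimization*, 23.

## A Notation Dictionary

Norms are Euclidean unless marked. The vector $x_S$ is the restriction of $x$ to $S$, padded with zeros when needed. We write $W=\sum_Gw_G$.

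Given a set $Z$ of variables, a vector $a\in\mathbb R^Z$, and a family $\mathcal V$ of groups contained in $Z$, define for $z\in\mathbb R^Z$

$$E_{\mathcal V}(z)=\lambda\|z\|_1+\sum_{G\in\mathcal V}w_G\|z_G\|-\langle a,z\rangle,$$

$$\chi_i^{\mathcal V}(z)=\lambda|z_i|+\sum_{G\in\mathcal V,\,G\ni i}w_G\frac{z_i^2}{\|z_G\|}-a_iz_i ,$$

with $0/0=0$. Both functions are continuous and positively homogeneous, and $\chi_i^{\mathcal V}=z_i\,\partial_iE_{\mathcal V}$ when $z_i\ne0$. Let $L$ be a common Lipschitz constant of the $E_{\mathcal V}$.

We call $a$ *nondegenerate* if, for every such $\mathcal V$, the functions $\chi_i^{\mathcal V}$, $i\in Z$, have no common zero other than $z=0$.

## B Families without Chains and Forks

*Proof of Proposition 2.1.* Each pattern lies within one component. Each requires a variable that lies in two distinct groups of that component but not in a third, which is impossible in a sunflower. A chain requires two distinct groups that do not cover $V$, and a fork requires two groups that each omit two variables. So an almost complete component has neither.

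Conversely, let $\mathcal C$ be a component with neither pattern. If it had disjoint groups, it would have disjoint groups $G,K$ that meet a common $H$. Since neither $G,H,K$ nor $K,H,G$ is a chain, $G\cup K\subset H$. This is a fork. So the groups of $\mathcal C$ intersect pairwise.

Let the *type* $T_i$ of a variable $i\in V$ be the set of groups containing it. Then

$$T_i\cap T_j\ne\emptyset\ \text{ and }\ T_i\cup T_j\ne\mathcal C\quad\Longrightarrow\quad T_i=T_j.\tag{B.1}$$

Indeed, if $G$ contains neither variable, $K$ contains both, and $H$ contains just one, then $G,H,K$ is a chain.

Call a type *proper* if it is not all of $\mathcal C$. If two distinct proper types $T,T'$ meet, then $T$ meets every type $T''$. Otherwise (B.1) gives $T''\subset\mathcal C\setminus T\subset T'$, and then $T''=T'$, which meets $T$.

Suppose that $\mathcal C$ is not a sunflower. Then some proper type $T$ contains two groups. A variable lying in just one of them has a different proper type that meets $T$. So $T$ meets every type, and by the same observation so does every other proper type. By (B.1), no group omits two variables of different types.

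If two groups both omitted a variable $i$, then a variable lying in just one of them would contradict this. So any two groups cover $V$. Finally, $\mathcal C$ has at least three groups. Two groups that each omit two variables would form a fork with any third. □

## C An Energy Bound for Perturbed Steps

Let $a$ be nondegenerate. Fix $\mathcal V$ with union $U$, and consider $E=E_{\mathcal V}$ and $\chi_i=\chi_i^{\mathcal V}$ on $\mathbb R^U$. A *$\delta$-step* is a move $z'=z+se_i$ such that $\partial_iE(z)$ exists and

$$E(z')-E(z)\le-\big(c_1|\partial_iE(z)|-\delta\big)|s|.\tag{C.1}$$

A *$\delta$-path* is a finite sequence of such steps. Small-gradient steps may increase $E$, and their number is not bounded. The next lemma controls their total effect.

**Lemma C.1.** *There are $\delta,\eta>0$ and $\Gamma_0>1$ such that every $\delta$-path $z^0,\dots,z^n$ with $\max_j\|z^j\|\ge\Gamma_0\|z^0\|$ satisfies*

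$$E(z^n)\le-\eta\max_j\|z^j\|.$$

*Proof.* Call a set *dissipative* if for every $\rho>0$ there are $\delta,\gamma>0$ with the following property: each $\delta$-path in the set whose ends are at least $\rho$ apart lowers $E$ by at least $\gamma$. Since $E$ is Lipschitz, $\delta$-paths in a dissipative set raise $E$ by at most any prescribed amount once $\delta$ is small. We show that every compact set is dissipative.

**i. Single steps.** Single steps in a bounded set have the defining property. Otherwise there are $\delta_n$-steps of length at least $\rho$, with $\delta_n\to0$, whose decreases tend to zero. By (C.1), their initial partial derivatives tend to zero. Passing to a limit and using convexity, $E$ is constant on a nontrivial segment parallel to some $e_i$.

The norm $\|z_G\|$ is strictly convex in $z_i$ unless $z_{G\setminus i}=0$. So all groups of $\mathcal V$ through $i$ vanish off $i$ on this segment. Hence $E(e_i)=0$ or $E(-e_i)=0$, contradicting nondegeneracy.

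**ii. Locality.** Suppose that each point of a compact set $X$ is the center of a dissipative ball. Then $X$ is dissipative.

To see this, choose $r\le\rho$ so that every ball of radius $r$ centered in $X$ lies in one of finitely many dissipative balls. Cut a path whenever it first reaches distance $r$ from the preceding cut. Each complete piece is a path in a dissipative ball followed by one step. One of these two parts has ends at least $r/2$ apart, so it lowers $E$ by a fixed $\gamma$. For small $\delta$, the other part raises $E$ by at most $\gamma/4$, and so does the incomplete last piece. There is at least one complete piece, so the total decrease is at least $\gamma/2$.

**iii. Every point has a dissipative ball.** Let $I(z)=\{i:\chi_i(z)=0\}$. We use induction on $|I(z)|$. Fix $\bar z$, and put $I=I(\bar z)$ and $J=\{i:\bar z_i=0\}\subset I$.

Take a small closed ball $B$ about $\bar z$. On $B$, the coordinates outside $J$ are nonzero, and for $i\notin I$ the derivative $\partial_iE$ has constant sign and is bounded away from zero. Let

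$$\Sigma=\{z\in B:\chi_i(z)=0\text{ for all }i\in I\}.$$

Let $\mathcal V'$ consist of the groups of $\mathcal V$ contained in $J$. For $i\in J$ and $z\in B$ we have $\chi_i(z)=\chi_i^{\mathcal V'}(z_J)+O(\|z_J\|^2)$. Nondegeneracy bounds $\max_i|\chi_i^{\mathcal V'}(z_J)|$ below by a positive multiple of $\|z_J\|$. So, for small $B$, we have $z_J=0$ on $\Sigma$.

Say that $u'$ *follows* $u$ if $(u'_i-u_i)\,\partial_iE(\bar z)\le0$ for all $i\notin I$. For small $\delta$, convexity and (C.1) show that later points of a $\delta$-path in $B$ follow earlier ones.

*Claim: if $u\ne u'$ lie in $\Sigma$ and $u'$ follows $u$, then $E(u')<E(u)$.* The restriction of $E$ to $\{z_J=0\}$ is differentiable at $u'$, so

$$E(u)\ge E(u')+\sum_{i\notin I}\partial_iE(u')(u_i-u'_i).$$

Every summand is nonnegative. If $E(u)=E(u')$, then $u$ and $u'$ agree outside $I$, and $E$ is constant on the segment between them. Each group norm is then affine on that segment.

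Let $T=\{i:u_i\ne u'_i\}\subset I\setminus J$. If $G\in\mathcal V$ meets $T$, then $u_G$ and $u'_G$ are proportional and unequal, so $u'_G$ is supported in $T$. Thus $u'_T\neq0$ is a common zero of the $\chi_i$. This contradiction proves the claim.

By compactness, for each $\rho$ there are $\epsilon,\gamma>0$ such that $E(u')\le E(u)-\gamma$ whenever $u,u'\in B$ are within $\epsilon$ of $\Sigma$, at least $\rho$ apart, and $u'$ follows $u$.

On the compact set $B_\epsilon=\{z\in B:\operatorname{dist}(z,\Sigma)\ge\epsilon\}$ we have $I(z)\subsetneq I$. So $B_\epsilon$ is dissipative, by induction and ii. It is empty if $I=\emptyset$.

Split a path in $B$ at its first and last points outside $B_\epsilon$. This gives at most five pieces: two paths in $B_\epsilon$, two single steps, and a path with both ends within $\epsilon$ of $\Sigma$. For small $\delta$, each piece either has ends less than $\rho$ apart or lowers $E$ by a fixed amount. Hence paths in $B$ raise $E$ by at most $5L\rho$, which is arbitrarily small.

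Now suppose that the ends of the path are at least $5\rho$ apart. Then one piece lowers $E$ by a fixed $\gamma'$. After reducing $\delta$, the portions before and after it each raise $E$ by at most $\gamma'/4$. So $B$ is dissipative.

**iv. Conclusion.** By ii and iii, the closed unit ball is dissipative. Take $\gamma$ for $\rho=1/2$, and $\delta$ so small that no path in the ball raises $E$ by more than $\gamma/2$. Condition (C.1) is scale invariant, so we may assume $\max_j\|z^j\|=1$. If $\|z^0\|\le\min\{1/2,\gamma/(4L)\}$, then splitting the path at a point of norm one gives

$$E(z^n)\le L\|z^0\|-\gamma+\gamma/2\le-\gamma/4.\qquad\square$$

## D Global Convergence

### D.1 Possible limits

For $S\subset\{1,\dots,p\}$, let $x^S$ minimize $F$ over vectors supported in $S$.

**Lemma D.1.** *Under i.i.d. sampling, $x^k$ converges almost surely to some $x^S$ whose support is $S$.*

*Proof.* The iterates stay in a compact level set. If $f$ is $\mu$-strongly convex, descent gives $|gs|\ge\mu s^2/2$. So (2.2) gives a decrease of at least $c_1\mu s^2/2$, and the steps tend to zero.

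Suppose that $y_i\ne0$ and $\partial_iF(y)\ne0$. Since $\partial_iF$ is continuous near $y$, the curvature condition bounds from below all steps in variable $i$ from a small ball about $y$. By the conditional Borel–Cantelli lemma, this ball is almost surely visited only finitely often. Countably many such balls cover all such points $y$.

Hence, almost surely, every cluster point $y$ has $\partial_iF(y)=0$ on its support $S$. The restriction of $F$ to $\mathbb R^S$ is differentiable at $y$, so $y=x^S$. A bounded sequence with vanishing steps and finitely many cluster points converges. □

**Lemma D.2.** *For almost every $v$ and every $S$, with $Z$ the complement of $S$, the vector $a=v_Z-\nabla_Zf(x^S)$ is nondegenerate.*

*Proof.* Suppose that a common zero $z\ne0$ of the $\chi_i^{\mathcal V}$ has support $T$. Then $a_T$ is the gradient at $z$ of the seminorm $\lambda\|\cdot\|_1+\sum_{\mathcal V}w_G\|(\cdot)_G\|$ on $\mathbb R^T$. So $a_T$ lies on the boundary of the subdifferential of this seminorm at zero. The boundary of a convex set is null. Since $x^S$ depends continuously on $v_S$ and not on $v_Z$, Fubini's theorem completes the proof. □

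Fix such a $v$ and a non-optimal $\bar x=x^S$ with support $S$. It remains to prove that $\mathbb P(x^k\to\bar x)=0$.

### D.2 Seeds

After changing signs of variables, assume $a\ge0$. Let $\mathcal G_0$ consist of the groups contained in $Z$, and put $E_0=E_{\mathcal G_0}$. The directional derivative of $F$ at $\bar x$ along $d$ is $E_0(d_Z)$. So $E_0$ takes a negative value.

A *seed* is a nonzero $\zeta\ge0$ in $\mathbb R^Z$ such that $\partial_iE_0(\zeta)<0$ for all $i\in\operatorname{supp}\zeta$. If $E_0$ takes a negative value on $\mathbb R^T$, then the minimizer of $E_0+\frac12\|\cdot\|^2$ on $\mathbb R^T$ is a seed. Fix one seed for each support that admits one.

Choose $\beta>0$ smaller than all the numbers $-\partial_iE_0(\zeta)$ for these seeds, and smaller than all positive numbers of the form $a_i-\lambda$ or $a_i-\lambda-w_G$. Take a ball $\mathcal N$ about $\bar x$ on which

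$$|\partial_iF(x)-\partial_iE_0(x_Z)|\le\beta/4\qquad(i\in Z).$$

We shrink $\mathcal N$ once more in Section D.3.

A run *escapes* after time $k$ if it later leaves $\mathcal N$ or does not converge to $\bar x$. A set $X\subset\mathcal N$ is *unstable* if there is $\pi>0$ such that, whenever $x^k\in X$, the conditional probability of escape is at least $\pi$. Finite unions of unstable sets are unstable. So is any set from which, with probability bounded below, the run escapes or visits a given unstable set.

It suffices to show that $\mathcal N$ is unstable. Indeed, the event of no escape after time $n$ then has conditional probability at most $1-\pi$ at all later times. By Lévy's zero–one law, it is null.

To *push* $i$ to $\tau$ means to draw $i$ until $x_i\ge\tau$ or the run leaves $\mathcal N$. Suppose that $\partial_iF\le-\beta/2$ while $x_i<\tau$. Each step that does not end the push multiplies $|\partial_iF|$ by at most $c_2$. So a push takes a bounded number of draws. Any adaptively prescribed sequence of at most $n$ draws occurs with probability at least $p^{-n}$.

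If a variable $i\in Z$ lies in no group of $\mathcal G_0$ and $a_i>\lambda$, then drawing it repeatedly forces the run out of $\mathcal N$, and we are done. Otherwise $E_0$ takes a negative value on $\mathbb R^V$, where $V$ is the union of a component $\mathcal C$ of $\mathcal G_0$. From now on we use only the fixed seeds supported in $V$. Define

$$\ell_\zeta(x)=\min\{\|x_G\|:G\in\mathcal C\text{ meets }\operatorname{supp}\zeta\},\qquad \ell(x)=\max_\zeta\ell_\zeta(x).$$

These numbers are positive at every iterate.

**Lemma D.3** (Growth). *For each $\Gamma$ there are $n$ and $\Gamma'$ with the following property. Let $x^k\in\mathcal N$ and $0<r\le\ell_\zeta(x^k)$. An adaptive sequence of at most $n$ draws either leaves $\mathcal N$ or achieves $|x_i|\ge\Gamma r$ for all $i\in\operatorname{supp}\zeta$. Meanwhile, within $\mathcal N$, no group norm falls more than $\Gamma'r$ below its initial value.*

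*Proof.* Fix $\epsilon\le1/2$ with $2\epsilon W\le\beta/4$. We push a variable to a threshold only if its absolute value is below that threshold. A completed push therefore increases all affected group norms. During a push, they fall by at most the threshold. For $x_i\le0$ and $i\in\operatorname{supp}\zeta$, we always have $\partial_iE_0\le-a_i\le-\beta$.

First push each variable of $\operatorname{supp}\zeta$ to $\epsilon r$. Each group $G\in\mathcal C$ through such a variable $i$ has $\|x_{G\setminus i}\|\ge r/2$. So $\partial_iE_0\le\lambda+2\epsilon W-a_i\le-3\beta/4$ below the threshold. Afterwards $|x_j|\ge t\zeta_j$ for all $j$, with $t=\epsilon r/\|\zeta\|_\infty$.

Next, suppose that $|x_j|\ge t\zeta_j$ for all $j\ne i$, and that $0<x_i\le(1+\epsilon)t\zeta_i$. Then

$$\frac{x_i}{\|x_G\|}\le(1+\epsilon)\frac{\zeta_i}{\|\zeta_G\|}\qquad(G\ni i),$$

so $\partial_iE_0\le-\beta+\epsilon W\le-3\beta/4$. We may thus push each $i$ in turn to $(1+\epsilon)t\zeta_i$. This round multiplies $t$ by $1+\epsilon$. A bounded number of rounds suffices. □

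### D.3 Rising to the next scale

Take $\delta,\eta,\Gamma_0$ from Lemma C.1, valid for all nonempty $\mathcal V\subset\mathcal C$. For a small constant $\sigma_*\le1$, say that $\mathcal V$, with union $U$, is *isolated* at $x$ if

$$\|x_U\|\le\sigma_*\|x_H\|\qquad\text{for all }H\in\mathcal C\setminus\mathcal V.$$

The family $\mathcal C$ itself is always isolated.

Write $F(x)=E_{\mathcal V}(x_U)+R(x)$. The function $R$ is convex. If $\mathcal N$ and $\sigma_*$ are small, then $|\partial_iR|\le\delta/2$ for $i\in U$ at all iterates in $\mathcal N$ where $\mathcal V$ is isolated. For a step in $i\in U$ from such a point, convexity of $R$ and (2.2) give

$$\Delta E_{\mathcal V}=\Delta F-\Delta R\le-c_1|\partial_iF||s|+\tfrac\delta2|s|\le-\big(c_1|\partial_iE_{\mathcal V}|-\delta\big)|s|.$$

So this is a $\delta$-step, however long it is. Steps in other variables leave $x_U$ unchanged.

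**Lemma D.4** (Ascent). *For each $\theta>0$ there are $M\ge1$ and $\pi>0$ with the following property. Let $x^k\in\mathcal N$. Suppose that a seed $\zeta$ whose support meets $U$ has $\ell_\zeta(x^k)\ge\theta\|x^k_U\|$, and that $\|x^k_H\|\ge M\|x^k_U\|$ for all $H\in\mathcal C\setminus\mathcal V$. Then, with conditional probability at least $\pi$, the run escapes or visits a point $x\in\mathcal N$ at which*

$$\mathcal V\text{ is not isolated}\qquad\text{and}\qquad E_{\mathcal V}(x_U)\le-\eta\|x_U\|.\tag{D.1}$$

*Proof.* Apply Lemma D.3 with $r=\theta\|x^k_U\|$ and $\Gamma=\Gamma_0/\theta$. Put $M=\Gamma'\theta+\Gamma_0/\sigma_*$. Suppose that the prescribed draws occur and that the run does not escape. Let $T\le\infty$ be the first time after $k$ at which $\mathcal V$ is not isolated.

At some time $j_0\le T$ we have $\|x_U^{j_0}\|\ge\Gamma_0\|x_U^k\|$. This is clear if the draws finish by time $T$. Otherwise,

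$$\|x^T_U\|>\sigma_*(M-\Gamma'\theta)\|x_U^k\|=\Gamma_0\|x_U^k\|.$$

Lemma C.1 now gives $E_{\mathcal V}(x^j_U)\le-\eta\max_{k\le l\le j}\|x_U^l\|$ for $j_0\le j\le T$. Since $x_U^k\ne0$ and $x^j_U\to0$, the time $T$ is finite. Then (D.1) holds at $x^T$. □

Taking $\mathcal V=\mathcal C$ shows that each set

$$Y(\theta)=\{x\in\mathcal N:\ell(x)\ge\theta\|x_V\|\}$$

is unstable. The family $\mathcal C$ has no chain and no fork, so Proposition 2.1 leaves two cases.

### D.4 Sunflowers

Let $Q$ be the common intersection, or the whole group if $|\mathcal C|=1$. Call the disjoint sets $G\setminus Q$ *petals*. We first show that

$$E_{\mathcal V}(x_U)\le-\eta\|x_U\|\quad\Longrightarrow\quad\ell(x)\ge\theta_1\|x_U\|,\qquad\theta_1=\min\Big\{1,\frac{\eta}{2L|\mathcal C|}\Big\}.\tag{D.2}$$

If $\|x_Q\|\ge\eta\|x_U\|/(2L)$, this holds because every group contains $Q$. Otherwise $E_{\mathcal V}(x_{U\setminus Q})\le-\eta\|x_U\|/2$. The left side is the sum of $E_0(x_P)$ over the petals $P$ of $\mathcal V$. So some petal has $E_0(x_P)\le-\eta\|x_U\|/(2|\mathcal C|)$. It supports a seed, which meets only one group, and $\|x_P\|\ge\theta_1\|x_U\|$. This proves (D.2).

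For $\theta\le1$, let $X(n,\theta)$ be the set of $x\in\mathcal N$ at which at least $n$ groups of $\mathcal C$ satisfy $\theta\|x_G\|\le\ell(x)$. We prove by downward induction on $n$ that all these sets are unstable. They are empty for $n>|\mathcal C|$.

Take $M$ from Lemma D.4 for $\theta/n$, and put $\theta'=\theta/(nM)$. Consider an iterate in $X(n,\theta)\setminus X(n+1,\theta')$. Exactly $n$ groups, forming a family $\mathcal V$, have norm at most $\ell/\theta$. The others have norm above $\ell/\theta'$. Hence $\|x_U\|\le n\ell/\theta$, and the other groups have norm at least $M\|x_U\|$. The group attaining $\ell$ belongs to $\mathcal V$, so the corresponding seed meets $U$.

Lemma D.4 therefore applies. At a point satisfying (D.1), at least $n+1$ groups have norm at most $\|x_U\|/\sigma_*$. By (D.2), this point lies in $X(n+1,\sigma_*\theta_1)$. This completes the induction, and $\mathcal N=X(1,1)$ is unstable.

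### D.5 Almost complete families

Choose $G_*\in\mathcal C$ so that every other group omits at most one variable of $V$. Take $M$ from Lemma D.4 for $\theta=1$. Put $\theta_2=1/(2M)$ and

$$D_G=\{x\in\mathcal N:\|x_G\|<\theta_2\|x_V\|\}.$$

On $D_G$, every other group contains $V\setminus G$ and has norm at least $\|x_V\|/2$. The sets $D_G$ and $Y(\theta_2)$ cover $\mathcal N$, so it suffices to prove that each $D_G$ is unstable.

**Some seed is supported outside $G$.** Then $D_G\subset Y(1/2)$.

**Some $i\in G$ has $a_i>\lambda+w_G$.** Let $r$ be the current value of $\|x_V\|$, and take $\epsilon$ as in Lemma D.3. For $x_i<\epsilon r$ we have $\partial_iE_0\le\lambda+w_G+2\epsilon W-a_i\le-3\beta/4$. Push $i$ to $\epsilon r$. Unless the run has left $\mathcal N$, all groups then have norm at least $\epsilon r$. If $\|x_V\|\ge\Gamma_0r$, Lemma C.1 with $\mathcal V=\mathcal C$ makes escape certain. Otherwise the point lies in $Y(\epsilon/\Gamma_0)$.

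**Neither case holds.** Apply Lemma D.4 with $\mathcal V=\{G\}$. At a point satisfying (D.1), some other group has norm below $\|x_G\|/\sigma_*$. So $\|x_V\|\le(1+1/\sigma_*)\|x_G\|$.

Moreover, $E_{\{G\}}$ is nonnegative on each coordinate axis. Hence $\|x_{G\setminus i}\|\ge\eta\|x_G\|/L$ for every $i\in G$. It follows that $G$, and every group other than $G_*$, has norm at least $\theta_3\|x_V\|$ for a constant $\theta_3>0$.

For $G=G_*$, the point lies in $Y(\theta_3)$. So $D_{G_*}$ is unstable in all three cases. For any other $G$, the point lies in $D_{G_*}\cup Y(\min\{\theta_2,\theta_3\})$, which is unstable. This proves Theorem 3.1. □

## E Examples of Non-convergence

Throughout, $\lambda>0$, so all coordinates of an iterate are nonzero. We declare some variables *active*, with $a_i=\lambda+\kappa_i$ and $\kappa_i>0$. The others are *idle*, with $a_i=0$. We also designate some groups as *retained*. With the other coordinates fixed, put

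$$\varphi_i(\tau)=\sum_{G\ni i\text{ retained}}\frac{w_G\,\tau}{\sqrt{\tau^2+\|x_{G\setminus i}\|^2}},\qquad h_i(\tau)=\lambda\operatorname{sign}\tau+\varphi_i(\tau)-a_i .$$

A small tolerance $\nu>0$ is fixed below. Give the other groups total weight at most $\nu/3$, and take any $v$ with $\|v-\nabla f(0)-a\|_\infty<\nu/3$. On a small box about the origin,

$$|\partial_iF(x)-h_i(x_i)|\le\nu.\tag{E.1}$$

All runs start in this box. We always take $2\nu<\min\{\lambda,\min_i\kappa_i\}$.

### E.1 Two kinds of step

**Lemma E.1** (Short steps). *Let $i$ be active, and suppose that $\partial_iF>0$ when $x_i$ is replaced by some $\tau_0>0$ in the box. There is an admissible step that does not pass the minimizer along the line. It ends with $|x_i|$ at most the larger of $\tau_0$ and its old value. After a bounded number of consecutive such steps,*

$$x_i>0\qquad\text{and}\qquad|\varphi_i(x_i)-\kappa_i|\le2\nu.\tag{E.2}$$

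*Proof.* The derivative is negative on both sides of $x_i=0$ near zero, so the minimizer lies in $(0,\tau_0)$. Move to the first point where the derivative has fallen to at most $c_2$ times its initial value in magnitude. If this point is the kink at zero, go slightly beyond it. Both conditions in (2.2) hold, since $c_1<c_2$. Each step multiplies $|\partial_iF|$ by at most $c_2$, so a bounded number of steps gives $|\partial_iF|\le\nu$. Then (E.1) gives (E.2). □

We call this sequence of steps *settling* $i$.

**Lemma E.2** (Drops). *Let $c_1<1/2$. For each $\gamma>0$ there is $\theta=\theta(\gamma)\in(0,1/2)$, depending also on $c_1$ and a bound for $|h_i|$, with the following property. If $\nu\le\theta$, $x_i=\tau$ and $\operatorname{sign}(\tau)h_i(\theta\tau)\ge\gamma$, then the move to any $\tau'$ of the opposite sign with $|\tau'|\le\theta|\tau|$ satisfies the Armijo condition. It is admissible if $\tau>0$, or $i$ is idle, or $\varphi_i(\tau')>\kappa_i+\nu$.*

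*Proof.* The function $\psi(t)=\operatorname{sign}(\tau)h_i(t\tau)$ is concave and nondecreasing on $(0,1]$, and $\psi(\theta)\ge\gamma$. So $\int_\theta^1\psi\ge(1-\theta)\psi(1)/2$. The decrease in $F$ is therefore at least $|\tau|(\psi(1)/2-O(\theta))$. The Armijo condition requires at most $|\tau|(c_1\psi(1)+O(\theta))$. Since $\psi(1)\ge\gamma$, a small $\theta$ suffices. In each listed case the derivative changes sign, which gives the curvature condition. □

An idle variable always satisfies the hypothesis with $\gamma=\lambda$. It can be multiplied by $-\rho$ for any $\rho\le\theta(\lambda)$.

### E.2 Repeated attempts

We designate sets $P$ and $Q$ of variables and track $\sigma=\|x_Q\|/\|x_P\|$.

**Lemma E.3.** *Suppose that there are constants $\sigma_0>0$, $\Lambda>1$ and $n$ such that the following hold while $\sigma\le\sigma_0$.*

1. *Each index has an admissible default step.*
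2. *For each $\sigma'>0$ there is a script: a list of at most $n$ indices, determined by the current point, with admissible steps for them. Its last step achieves $\sigma<\sigma'$, possibly for newly designated $P$ and $Q$.*
3. *None of these steps increases $\|x\|_\infty$. Each one, except the last of a script, multiplies $\sigma$ by at most $\Lambda$.*
4. *Between the ends of consecutive completed scripts, $\|x\|_\infty$ is at least halved.*

*Then, for each $\varepsilon>0$, some line search has $\mathbb P(x^k\to0)\ge1-\varepsilon$ from all starting points in the box with nonzero coordinates and sufficiently small $\sigma$.*

*Proof.* For $j\ge1$, choose $n_j$ with $(1-p^{-n})^{n_j}\le\varepsilon2^{-j}$, and put $\sigma_j=\sigma_0\Lambda^{-nn_j}$. Phase $j$ starts with $\sigma<\sigma_j$ and makes up to $n_j$ attempts.

An attempt follows the script for $\sigma'=\sigma_{j+1}$ while the drawn indices agree with it. At the first disagreement, it takes the default step and ends. A completed script starts the next phase. If all $n_j$ attempts fail, the line search continues with arbitrary admissible steps.

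Throughout the phase, $\sigma\le\sigma_0$. Each attempt succeeds with conditional probability at least $p^{-n}$. So all phases succeed with probability at least $1-\varepsilon$, and then $x^k\to0$. No step uses future indices. □

### E.3 Chains

Label the variables so that

$$1\in G\cap H,\qquad 2\in G\setminus\{1\},\qquad 3\in(H\cap K)\setminus G,\qquad 4\in K\setminus(G\cup H).$$

Retain $G,H,K$, with $w_G=1$ and $w_H=w_K=1/10$. The active variables are $1,2,3$, with

$$\kappa_1=1-\xi,\qquad\kappa_2=9/10,\qquad\kappa_3=w_H+w_K/2.$$

Let $\theta=\theta(\min\{\lambda,1/40\})$. Choose, in order, $\xi\ll\theta^2$ and $\rho\ll\theta$, then $\nu\ll\xi$, and finally $\sigma_0$ sufficiently small. The directional derivative at zero along $e_1+e_2$ is at most $1.2\sqrt2-1.9+\xi+O(\nu)<0$. So the origin is not a minimizer.

Let $P=\{4\}$, and let $Q$ contain all variables except $3$ and $4$. By default, active variables take short steps and idle variables are multiplied by $-\rho$.

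Since $G\subset Q$ and $\kappa_1,\kappa_2<w_G$, Lemma E.1 applies to variables $1$ and $2$ with $\tau_0=C\|x_Q\|$, where $C$ depends only on $\xi$. It applies to variable $3$ with $\tau_0=|x_4|$, because

$$\varphi_3(|x_4|)\ge\frac{w_H+w_K/\sqrt2}{\sqrt{1+\sigma_0^2}}>\kappa_3+\nu.$$

Thus condition 3 of Lemma E.3 holds for short steps and default steps, with $\Lambda=(C+1)/\rho$, once $\sigma_0\le1/\Lambda$.

The script follows. A *negligible* value is one that we may choose as small as the later steps require.

1. **Settle 3.** By (E.2), $x_3/\|x_K\|\ge1/3$, so $x_3\ge|x_4|/3$.
2. **Settle 1.** Both $H$ and $K$ contain variable $3$, so they contribute $O(\sigma_0)$ to $\varphi_1$. By (E.2), $x_1/\|x_G\|\ge1-2\xi$. Hence $\|x_{G\setminus1}\|\le3\sqrt\xi\,x_1$.
3. **Multiply $x_4$ by $-\rho$.** The variables other than $3$ now have norm at most $6\rho x_3$. So $h_3(\theta x_3)\ge w_K/4$.
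4. **Drop $x_3$ and all idle variables of $Q$** to negligible values.
5. **Drop $x_1$** to a negligible value. The other variables of $G\cup H$ have norm at most $4\sqrt\xi\,x_1$, so $h_1(\theta x_1)\ge w_H/2$ and Lemma E.2 applies.
6. **Drop $x_2$** to $-\operatorname{sign}(x_2)\,\omega$, where $\omega\le\theta|x_2|$ and $\omega\ll\sigma'|x_4|$. Choose all earlier negligible values much smaller than $\omega$. Then $\varphi_2(\omega)\ge\kappa_2+1/20$, so Lemma E.2 applies for either sign of $x_2$.

The script ends with $\sigma<\sigma'$ and, for small $\sigma'$, with $\|x\|_\infty=|x_4|$. It also multiplies $|x_4|$ by $\rho$. So Lemma E.3 applies.

**Unit weights.** Now retain all groups, with weight one. Let $1$ lie exactly in $G,H$, let $3$ lie exactly in $H,K$, and let $2$ and $5$ lie only in $G$. Make $5$ active as well, with $\kappa_5=9/10$, and keep the formulas for $\kappa_1,\kappa_2,\kappa_3$. Require also that $\nu\le\theta(\xi/2)$. The directional derivative along $e_2+e_5$ is $\sqrt2-1.8+O(\nu)<0$.

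The default steps are as before. In the script, settle $2$ after step 2. This gives $x_2\ge x_1$, while $|x_5|\le3\sqrt\xi\,x_1$ still holds.

At step 5, all other variables of $H$ are negligible. So $h_1(\theta(\xi/2)x_1)\ge\xi/2$, and $x_1$ can be dropped. Next $h_2(\theta x_2)\ge1/20$, so $x_2$ can be dropped to a negligible value. Finally, drop $x_5$ as in step 6. Again Lemma E.3 applies. □

### E.4 Forks

Let $1,2\in(G\cap H)\setminus K$ and $3,4\in(K\cap H)\setminus G$. Retain $G,H,K$, with $w_G=w_K=0.65$ and $w_H=0.35$. These four variables are active, with $\kappa_i=0.64$. The directional derivative at zero along $e_1+e_2+e_3+e_4$ is $1.3\sqrt2+0.7-2.56+O(\nu)$, which is negative for small $\nu$.

The set $P$ alternates between $\{1,2\}$ and $\{3,4\}$, and $Q$ is its complement. By symmetry, take $P=\{1,2\}$. Let $\theta=\theta(\min\{\lambda,0.3\})$. Choose $C_1\gg1/\theta$, and then $\nu$ and $\sigma_0$ small.

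**Default steps.** Idle variables are multiplied by $-\theta$. Variables $3$ and $4$ take short steps. Since $K\subset Q$ and $0.64<w_K$, these multiply $\|x_Q\|$ by a bounded factor.

For $P=\{i,j\}$, drop $x_i$ to $-\theta x_i$ if $|x_i|\ge C_1|x_j|$. This is admissible because $\varphi_i(\theta|x_i|)\ge0.94$. Otherwise take a short step. Lemma E.1 applies with $\tau_0=\|x_P\|_\infty$, since $\varphi_i(\tau_0)>0.7$. In both cases $\|x_P\|$ shrinks by at most a bounded factor, and $\|x\|_\infty$ does not increase.

**Script.** Suppose that $|x_1|\ge|x_2|$. Drop all idle variables to negligible values. Then settle $2$, and then settle $1$.

During these steps and the next three, the fixed variable $x_j$ of $P$ is at least a constant fraction of $\|x_P\|$ in magnitude. So for $x_i>0$,

$$\partial_iF=e'(x_i/|x_j|)+O(\nu+\sigma_0),\qquad e(t)=\sqrt{1+t^2}-0.64\,t .$$

The minimizer of $e$ is $t_*=0.8329\ldots$. After settling, both variables are therefore positive and $x_2/x_1=1/t_*+O(\nu+\sigma_0)$. Make the following three moves, where $t$ is the ratio of the moving variable to the fixed one.

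| Variable | Move $t\to t'$ | $e(t)-e(t')$ | $e'(t)(t-t')$ |
|---|---|---|---|
| 2 | $1/t_*\to3/5$ | $>0.0119$ | $<0.0772$ |
| 1 | $5/3\to1/3$ | $>0.0362$ | $<0.2901$ |
| 2 | $3\to0$ | $>0.2422$ | $<0.9261$ |

In the third move, end at a negligible negative value. In every row, the ratio of the last two entries exceeds $0.12>c_1$, and the derivative changes sign. So the moves are admissible for small $\nu$ and $\sigma_0$.

Now $h_1(\theta x_1)\ge0.3$, so $x_1$ can be dropped to a negligible value. The script has not changed $x_3$ or $x_4$. With $P=\{3,4\}$, the new ratio is as small as we wish, and $\|x\|_\infty$ has been at least halved. Before the last step, $\|x_P\|$ shrinks only by bounded factors. Lemma E.3 applies, which completes the proof of Theorem 3.2. □

Corollary 3.3 follows from Theorems 3.1 and 3.2, since a nonempty open set has positive measure.

### E.5 Sweeps

*Proof of Theorem 3.4.* Make both variables active, with $\kappa=3/4$. The hypothesis on $\lambda$ says that $\kappa<c_2(\kappa+2\lambda)$. The directional derivative at zero along $(1,1)$ is $\sqrt2-3/2+O(\nu)<0$.

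Take $\theta$ and $\nu$ small. Suppose that at the start of a sweep one variable equals $u>0$ and the other equals $-y$, where $0<y\le\theta u$. In whichever order they are drawn, make the moves

$$u\to-\theta^2y,\qquad -y\to\theta y.$$

For the first move, the other variable has magnitude at most $\theta u$. So the derivative is $1/4+O(\theta+\nu)$ on $[\sqrt\theta\,u,u]$, and it is bounded on the rest of the step. The Armijo condition holds for small $\theta$ and $\nu$, since $c_1<1$. The final derivative is negative, which gives the curvature condition.

For the second move there are two cases.

- **The other variable still equals $u$.** The derivative is $-(\kappa+2\lambda)+O(\theta+\nu)$ on $[-y,0)$, and it is $-\kappa+O(\theta+\nu)$ at the endpoint. Both conditions hold, because $\kappa<c_2(\kappa+2\lambda)$.
- **The other variable equals $-\theta^2y$.** The derivative is $-(1+\kappa+2\lambda)+O(\theta+\nu)$ on $[-y,-\theta y]$, and it is $1/4+O(\theta+\nu)>0$ at the endpoint. Again both conditions hold.

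The sweep ends in a state of the same form, with the variables exchanged and $u$ replaced by $\theta y\le\theta^2u$. Hence $x^k\to0$ for every sequence of sweeps, from all starting points in the box with $0<y<\theta u$. □
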